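\documentclass[12pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\xin}{x_{\rm in}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large\bf An optimal primal-dual method for linearly constrained multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth convex multiobjective optimization under linear equality constraints. Luo, Shu and Yang [arXiv:2511.02751, 2025] gave a primal-dual method whose feasibility violation and objective gap decay like $\mathcal O(1/k)$ for convex objectives and $\mathcal O(1/k^2)$ for strongly convex ones. We present a method that improves these rates to $\mathcal O(1/k^2)$ and an accelerated linear rate, without assuming bounded level sets. Its outputs converge to a weakly Pareto point selected by a reference vector, for example one that is no worse than a feasible starting point in every objective. With $m$ objectives and a constraint matrix of condition number $\chi$, accuracy $\epsilon$ costs $\mathcal O(K)$ first-order oracle calls and, after a warm-up, $\mathcal O(\chi(K+m\ln(1/\epsilon)))$ matrix-vector products, where $K=\min\{\epsilon^{-1/2},\sqrt{L/\mu}\ln(1/\epsilon)\}$. For small $\epsilon$, we prove that both counts are optimal among all deterministic methods up to absolute constants, including the term in $m$.
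\end{abstract}

\section{Introduction}
\label{sec:intro}
Models in engineering design, finance and machine learning often weigh several criteria against each other while budgets or balance laws must hold exactly. A basic model of this kind is the linearly constrained multiobjective optimization problem
\begin{equation}\label{eq:lcmop}\tag{LCMOP}
\min_{x\in\R^n}\,F(x)=(f_1(x),\dots,f_m(x))^\top\quad{\rm s.t.}\ Ax=b.
\end{equation}
Here $A\in\R^{r\times n}$, the feasible set $\Omega:=\{x:Ax=b\}$ is nonempty, and each $f_j$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$.

Luo, Shu and Yang \cite{LSY} measure the quality of a point by the feasibility violation $\nm{Ax-b}$ and the objective gap
\begin{equation}\label{eq:U}
U(x):=\sup_{z\in\Omega}\min_{1\le j\le m}[f_j(x)-f_j(z)].
\end{equation}
By discretizing an accelerated multiobjective primal-dual flow, they obtain a method, AMPD-QP, that solves one quadratic program over the simplex per iteration. If every objective has bounded level sets, its iterates satisfy \cite[Theorem 5.2 and Corollary 5.1]{LSY}
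\begin{equation}\label{eq:old}
\nm{Ax_k-b}+|U(x_k)|=
\begin{cases}\mathcal O(1/k),&\mu=0,\\ \mathcal O(1/k^2),&\mu>0.\end{cases}
\end{equation}

In this paper we replace \eqref{eq:old} by the optimal rates, for a more demanding task. The two errors in \eqref{eq:old} do not control the trade-off between the objectives: a minimizer of $f_1$ on $\Omega$ makes both vanish, however large $f_2,\dots,f_m$ are there. We therefore also fix a reference vector $c\in\R^m$, as in \cite{Wierzbicki}, and require approximate minimization over $\Omega$ of
\begin{equation}\label{eq:phi}
\phi(x):=\max_{1\le j\le m}[f_j(x)-c_j].
\end{equation}
If $c=F(\xin)$ for a feasible starting point $\xin$, this asks for the largest simultaneous improvement of all objectives. Every weakly Pareto point minimizes $\phi$ for some $c$.

\subsection{Single objective optimization problems}
Let $\chi$ bound the ratio of the largest to the smallest nonzero singular value of $A$. For $m=1$, the rates \eqref{eq:old} are those of the accelerated primal-dual methods of Luo \cite{Luo}. Ouyang and Xu \cite{OX} showed that they cannot be improved uniformly in $\chi$.

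Faster rates are available in terms of $\chi$. Following work on decentralized optimization \cite{KSR,Scaman}, Salim et al.\ \cite{Salim} solved strongly convex problems with $\mathcal O(\sqrt{L/\mu}\ln(1/\epsilon))$ gradients and $\chi$ times as many matrix-vector products, and proved matching lower bounds. Chen and Wei \cite{CW} recently reached the same counts from a transformed primal-dual flow. For $\mu=0$, Condat et al.\ \cite{CSR} proved the rate $\mathcal O(1/k^2)$ and convergence of the iterates, and Obzherin et al.\ \cite{Obzherin} obtained matching bounds without logarithmic factors. A single linear system already requires of order $\chi\ln(1/\epsilon)$ products; see \cite{DEM}.

These optimal methods for linear constraints assume a smooth objective. They apply to a fixed weighted sum of the $f_j$, but not to the nonsmooth function \eqref{eq:phi}, whose optimal weights are unknown.

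\subsection{Multiobjective optimization problems}
Without constraints, the steepest descent method of Fliege and Svaiter \cite{FS} decreases all objectives at once. Accelerated methods with the rate $\mathcal O(1/k^2)$ are due to Tanabe et al.\ \cite{TFY} and Sonntag and Peitz \cite{SP}, and Luo et al.\ \cite{LTY} proved an accelerated linear rate for $\mu>0$. Constrained problems have been treated by reduced gradient \cite{EE}, augmented Lagrangian \cite{CL} and preconditioned proximal \cite{CY} methods. Among multiobjective methods that access $A$ only through products, \eqref{eq:old} is the best guarantee we know.

One can also apply Nesterov's minimax method \cite[Section 2.3]{Nesterov} to \eqref{eq:phi} and project all $m$ gradients onto $\ker A$ in every iteration. With projections computed iteratively to high accuracy, this takes about $m\chi\ln(1/\epsilon)$ products per iteration. We show that this amount has to be paid only once. The contributions are as follows; see also Table \ref{tab}.
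\begin{itemize}
\item {\bf Averaging inequality.} We give each objective its own multiplier and use a fixed penalty of order $L$. Averaging a point with an \emph{anchor}, at which the multipliers were last updated, compensates both for its infeasibility and for the next multiplier update (Lemma \ref{lem:key}). As a result, only logarithmically many updates are needed.
\item {\bf Faster primal-dual method.} The feasibility violation, the objective gap and the error in $\phi$ all decay like
\[
\min\Big\{k^{-2},\ \big(1+\tfrac16\sqrt{\mu/L}\big)^{-k}\Big\},
\]
and the outputs converge (Theorems \ref{thm:main} and \ref{thm:point}). Bounded level sets are replaced by the existence of a minimizer of $\phi$ on $\Omega$. The subproblem remains a quadratic program over the simplex. Unlike AMPD-QP, the method uses function values and the bound $\chi$; on the latter see Remark \ref{rem:chi}.
\item {\bf Matching lower bounds.} Both operation counts are optimal (Corollary \ref{cor:tight}). In particular, of order $m\chi\ln(1/\epsilon)$ products are necessary on a family of problems for which any fixed weighted sum can be minimized with $\mathcal O(\chi\ln(1/\epsilon))$ products (Theorem \ref{thm:lower-m}).
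\end{itemize}

\begin{table}[H]
\centering\small
\begin{tabular}{llll}
\toprule
&&Oracle calls&Products with $A$, $A^\top$\\
\midrule
$\mu=0$&AMPD-QP \cite{LSY}&$\mathcal O(\epsilon^{-1})$&$\mathcal O(\epsilon^{-1})$\\
&This paper&$\Theta(\epsilon^{-1/2})$&$\Theta\big(\chi(\epsilon^{-1/2}+m\ln\frac1\epsilon)\big)$\\
\midrule
$\mu>0$&AMPD-QP \cite{LSY}&$\mathcal O(\epsilon^{-1/2})$&$\mathcal O(\epsilon^{-1/2})$\\
&This paper&$\Theta\big(\sqrt{L/\mu}\ln\frac1\epsilon\big)$&$\Theta\big(\chi(\sqrt{L/\mu}+m)\ln\frac1\epsilon\big)$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\epsilon$. The constants for AMPD-QP depend on the data, including the smallest nonzero singular value of $A$. The other constants are absolute, in the setting of Corollary \ref{cor:tight}.}
\label{tab}
\end{table}

\subsection{Organization}
Section \ref{sec:pre} collects the assumptions and basic tools. Section \ref{sec:al} proves the averaging inequality. Section \ref{sec:method} presents the method, its Lyapunov analysis and its rates. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:con} concludes.

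\section{Preliminary}
\label{sec:pre}
\subsection{Notation}
We use the Euclidean inner product and norm, and compare vectors componentwise. The unit simplex in $\R^m$ is $\Delta_m$, and $\mathbf 1$ is the vector of ones. Let $P$ be the orthogonal projector onto the range of $A^\top$. For $x\in\R^n$, write $\bar x$ for its projection onto $\Omega$ and put $d(x):=\nm{x-\bar x}$. The map $x\mapsto\bar x$ is affine, $P(x-\bar x)=x-\bar x$, and $Ax-b=A(x-\bar x)$.

An \emph{oracle call} returns the values and gradients of all objectives at one point. A \emph{product} is a multiplication of one vector by $A$ or $A^\top$.

The class $\mathcal S^{1,1}_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. For such a function and all $x,y$, we have \cite[Section 2.1]{Nesterov}
\begin{align}
\frac\mu2\nm{y-x}^2&\le f(y)-f(x)-\dual{\nabla f(x),y-x}\le\frac L2\nm{y-x}^2,\label{eq:smooth}\\
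\frac1{2L}\nm{\nabla f(y)-\nabla f(x)}^2&\le f(y)-f(x)-\dual{\nabla f(x),y-x}.\label{eq:coco}
\end{align}

\begin{assum}\label{as:1}
Each $f_j$ belongs to $\mathcal S^{1,1}_{\mu,L}$, where $0\le\mu\le L$ and $L>0$. The nonzero singular values of $A$ lie in $[1/\chi,1]$, where $\chi\ge2$.
\end{assum}
The condition on $A$ is a normalization. It holds for some $\chi$ once $A$ and $b$ are divided by an upper bound for $\nm A$, and it gives $\nm{Ax-b}\le d(x)$. No rank condition is imposed.

\subsection{Pareto optimality}
A point $x\in\Omega$ is \emph{weakly Pareto optimal} if no $z\in\Omega$ satisfies $F(z)<F(x)$, or equivalently if $U(x)=0$. Fix $c\in\R^m$ and define $\phi$ by \eqref{eq:phi}.

\begin{assum}\label{as:2}
The set $X^*$ of minimizers of $\phi$ on $\Omega$ is nonempty.
\end{assum}
We denote the minimum by $\phi^*$. Assumption \ref{as:2} holds for every $c$ as soon as one objective has bounded level sets, so it is weaker than \cite[Assumption 2]{LSY}. Both of our assumptions are in force from now on.

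\begin{lemma}\label{lem:U}
For $x\in\Omega$ we have $0\le U(x)\le\phi(x)-\phi^*$. In particular, all points of $X^*$ are weakly Pareto optimal. For $x,y\in\R^n$, both $|U(x)-U(y)|$ and $|\phi(x)-\phi(y)|$ are at most $\max_j|f_j(x)-f_j(y)|$.
\end{lemma}
\begin{proof}
Taking $z=x$ in \eqref{eq:U} gives $U(x)\ge0$. Given $z\in\Omega$, choose $j$ with $f_j(z)-c_j=\phi(z)$. Then $f_j(x)-f_j(z)\le\phi(x)-\phi(z)\le\phi(x)-\phi^*$, which proves the upper bound. The last claim is immediate from the definitions.
\end{proof}

If $c=F(z)$ with $z\in\Omega$, then $\phi^*=-U(z)$. Hence $F(x^*)\le F(z)-U(z)\mathbf 1$ for all $x^*\in X^*$, and $z\in X^*$ whenever $z$ is weakly Pareto optimal.

For a starting point $\xin\in\R^n$, not necessarily feasible, let $R>0$ and $G$ satisfy
\[
R\ge{\rm dist}(\xin,X^*),\qquad G=\max_{1\le j\le m}\nm{\nabla f_j(\xin)}.
\]
\begin{definition}\label{def:eps}
A point $x$ is an $\epsilon$-solution if
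\[
d(x)\le\epsilon R,\qquad |U(x)|\le\epsilon LR^2,\qquad |\phi(x)-\phi^*|\le\epsilon LR^2.
\]
\end{definition}
The first two conditions already give a weakly Pareto $\epsilon$-approximation in the sense of \cite[Definition 2.1]{LSY}.

\subsection{Chebyshev preconditioner}
As in \cite{Salim,Scaman}, we precondition the constraint with a polynomial. Its degree does not depend on the target accuracy.

\begin{lemma}\label{lem:cheb}
Let $N=\lceil2\chi\rceil$. There is a polynomial $M$ in $AA^\top$, of degree $N-1$ and with coefficients depending only on $\chi$, such that $W:=A^\top MA$ satisfies $W=PW=WP$ and $\frac78P\preceq W\preceq P$.
\end{lemma}
\begin{proof}
With $C_N$ the Chebyshev polynomial of degree $N$, put
\[
\omega(t)=\frac{\chi^2+1-2\chi^2t}{\chi^2-1},\qquad p(t)=\frac{1+C_N(\omega(t))}{1+C_N(\omega(0))}.
\]
We have $C_N(\omega(0))\ge\frac12\big(\frac{\chi+1}{\chi-1}\big)^N\ge\frac12e^{2N/\chi}>15$, and $|\omega|\le1$ on $[\chi^{-2},1]$. Thus $0\le p\le1/8$ on this interval, while $p(0)=1$. Let $M$ be the polynomial $(1-p(t))/t$ evaluated at $AA^\top$. Then $W=I-p(A^\top A)$, and the claim follows.
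\end{proof}

Set $S:=I-W$ and
\[
T(x):=x-A^\top M(Ax-b)=\bar x+S(x-\bar x).
\]
By Lemma \ref{lem:cheb},
\begin{equation}\label{eq:T}
0\preceq S\preceq I,\qquad\nm{SP}\le\tfrac18,\qquad\overline{T(x)}=\bar x,\qquad d(T(x))\le\tfrac18d(x).
\end{equation}
A \emph{sweep} is the computation of $M(Ax-b)$ or $MAx$, together with its image under $A^\top$. It takes $2N=\mathcal O(\chi)$ products.

\section{Multiobjective Augmented Lagrangian}
\label{sec:al}
\subsection{Merit functions}
Let $\Xi=(\xi_1,\dots,\xi_m)\in\R^{r\times m}$ contain one multiplier for each objective. Introduce the penalty $\pi(x):=8L\dual{Ax-b,M(Ax-b)}$. It equals $8L\dual{x-\bar x,W(x-\bar x)}$, so it is convex and $16L$-smooth, and
\begin{equation}\label{eq:pi}
7L\,d(x)^2\le\pi(x)\le8L\,d(x)^2.
\end{equation}
With all gradients taken in $x$, define
\begin{align*}
Q_j(x,\xi)&:=f_j(x)-c_j+\dual{\xi,Ax-b},\\
H_j(x,\xi)&:=Q_j(x,\xi)+\pi(x),& H(x,\Xi)&:=\max_jH_j(x,\xi_j),\\
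\Phi_j(x,\xi)&:=H_j(x,\xi)+\frac1{2L}\nm{P\nabla Q_j(x,\xi)}^2,&\Phi(x,\Xi)&:=\max_j\Phi_j(x,\xi_j).
\end{align*}
The last term of $\Phi_j$ vanishes at Fletcher's least-squares multiplier \cite{Fletcher}, and $\Phi_j$ is an augmented Lagrangian of the type studied by Di Pillo and Grippo \cite{DG}. The function $\Phi$ is used only in the analysis.

Clearly $H\le\Phi$, and $H(\cdot,\Xi)=\phi$ on $\Omega$ for every $\Xi$. Since $H_j(\cdot,\xi_j)\in\mathcal S^{1,1}_{\mu,17L}$, the convex model
\[
\ell(x;y,\Xi):=\max_j\big[H_j(y,\xi_j)+\dual{\nabla H_j(y,\xi_j),x-y}\big]
\]
satisfies
\begin{equation}\label{eq:model}
\ell(x;y,\Xi)+\frac\mu2\nm{x-y}^2\le H(x,\Xi)\le\ell(x;y,\Xi)+\frac{17L}2\nm{x-y}^2.
\end{equation}
If the vectors $A^\top\xi_j$ are stored, forming this model takes one oracle call and one sweep, whatever the value of $m$.

The multiplier update $\Lambda(w,\Xi)=(\xi_1^+,\dots,\xi_m^+)$ at a point $w$ is
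\[
\xi_j^+:=\xi_j-MA\nabla Q_j(w,\xi_j).
\]
It takes one oracle call and $m$ sweeps. Writing $g_j=P\nabla Q_j(w,\xi_j)$, we have
\begin{equation}\label{eq:xi}
A^\top\xi_j^+=A^\top\xi_j-Wg_j,\qquad P\nabla Q_j(w,\xi_j^+)=Sg_j.
\end{equation}

\subsection{Averaging inequality}
A small value of $H(x,\Xi)$ does not make $\phi(\bar x)$ small, because the multipliers may be inaccurate at $x$. The remedy is to move part of the way back to a point $u$ at which $\Phi$ is small. The slack in Jensen's inequality then controls the multiplier error of each objective separately.

\begin{lemma}\label{lem:jensen}
Let $u,x\in\R^n$, $\tau\in[1/4,1]$, $w=\tau u+(1-\tau)x$ and $g_j=P\nabla Q_j(w,\xi_j)$. Then, for every $j$,
\begin{equation}\label{eq:jensen}
Q_j(w,\xi_j)+7L\,d(w)^2+\frac{\nm{g_j}^2}{16L}\le\tau\Phi(u,\Xi)+(1-\tau)H(x,\Xi).
\end{equation}
\end{lemma}
\begin{proof}
Write $Q=Q_j(\cdot,\xi_j)$ and $g'=P\nabla Q(u)$. By \eqref{eq:coco} and convexity,
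\begin{align*}
Q(u)&\ge Q(w)+\dual{\nabla Q(w),u-w}+\frac1{2L}\nm{g'-g_j}^2,\\
Q(x)&\ge Q(w)+\dual{\nabla Q(w),x-w}.
\end{align*}
The linear terms cancel when these are added with weights $\tau$ and $1-\tau$. As $\pi$ is convex,
\[
\tau\Phi_j(u,\xi_j)+(1-\tau)H_j(x,\xi_j)\ge Q(w)+\pi(w)+\frac\tau{2L}\big(\nm{g'}^2+\nm{g'-g_j}^2\big).
\]
The sum in parentheses is at least $\nm{g_j}^2/2$. Now use $\tau\ge1/4$ and \eqref{eq:pi}.
\end{proof}

\begin{lemma}\label{lem:key}
In the setting of Lemma \ref{lem:jensen},
\begin{align}
\phi(\bar w)+\tfrac52L\,d(w)^2&\le\tau\Phi(u,\Xi)+(1-\tau)H(x,\Xi),\label{eq:key1}\\
\Phi\big(T(w),\Lambda(w,\Xi)\big)&\le\tau\Phi(u,\Xi)+(1-\tau)H(x,\Xi).\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
Fix $j$, and write $Q=Q_j(\cdot,\xi_j)$, $g=g_j$, $e=w-\bar w$ and $\delta=\nm e$. Since $Pe=e$, \eqref{eq:smooth} and Young's inequality give
\[
f_j(\bar w)-c_j=Q(\bar w)\le Q(w)-\dual{g,e}+\frac L2\delta^2\le Q(w)+\frac{\nm g^2}{16L}+\frac92L\delta^2.
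\]
Together with \eqref{eq:jensen}, this proves \eqref{eq:key1}.

Next let $u^+=T(w)=w-We=\bar w+Se$. By \eqref{eq:xi}, \eqref{eq:smooth} and $W+WS=I-S^2$,
\begin{align*}
Q_j(u^+,\xi_j^+)=Q(u^+)-\dual{Wg,Se}&\le Q(w)-\dual{g,(I-S^2)e}+\frac L2\delta^2\\
&\le Q(w)+\nm g\delta+\frac L2\delta^2.
\end{align*}
By \eqref{eq:T} and \eqref{eq:pi}, $\pi(u^+)\le L\delta^2/8$. Moreover, \eqref{eq:xi} and $\nm{u^+-w}\le\delta$ imply
\[
\frac1{2L}\nm{P\nabla Q_j(u^+,\xi_j^+)}^2\le\frac1{2L}\Big(\frac{\nm g}8+L\delta\Big)^2\le\frac{\nm g^2}{64L}+L\delta^2.
\]
Adding the three estimates and using $\nm g\delta\le\frac3{64L}\nm g^2+\frac{16}3L\delta^2$, we obtain
\[
\Phi_j(u^+,\xi_j^+)\le Q(w)+\frac{\nm g^2}{16L}+\frac{167}{24}L\delta^2.
\]
Since $167/24<7$, \eqref{eq:key2} follows from \eqref{eq:jensen}.
\end{proof}

\begin{remark}
Suppose that $u\in\Omega$ and that $\Xi$ consists of the least-squares multipliers at $u$, so $\Phi(u,\Xi)=\phi(u)$. If $H(x,\Xi)\le\phi^*$ and $\tau=1/2$, then \eqref{eq:key1} gives $\phi(\bar w)-\phi^*\le\frac12(\phi(u)-\phi^*)$. Thus a single set of multipliers suffices to halve the gap, even when $\mu=0$.
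\end{remark}

\section{An Anchored Multiobjective Primal-Dual Method}
\label{sec:method}
\subsection{Numerical scheme}
The state consists of a primal point $x_k$, an inertial point $v_k$, an anchor $u_k$ with weight $\tau_k$, and multipliers $\Xi_k$. We use the recursions for the scaling parameters from \cite{Luo,LSY}, with a step size that does not involve $A$:
\begin{equation}\label{eq:par}
\theta_0=1,\quad\gamma_0=4L,\quad\alpha_k=\frac16\sqrt{\frac{\gamma_k}L},\quad
\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\quad\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k}.
\end{equation}
Put
\[
s_k=1-\tau_k,\qquad X_k(v)=\frac{s_kx_k+\alpha_kv}{s_k+\alpha_k},\qquad y_k=X_k(v_k).
\]
One step of an accelerated minimax method (cf.\ \cite[Section 2.3]{Nesterov}) for $H(\cdot,\Xi_k)$ reads
\begin{equation}\label{eq:v}
v_{k+1}=\argmin_{v\in\R^n}\Big\{(s_k+\alpha_k)\,\ell(X_k(v);y_k,\Xi_k)+\frac{\mu\alpha_k}2\nm{v-y_k}^2+\frac{\gamma_k}2\nm{v-v_k}^2\Big\},
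\end{equation}
followed by
\begin{equation}\label{eq:tilde}
\widetilde x_{k+1}=X_k(v_{k+1}),\quad\widetilde\tau_{k+1}=\frac{\tau_k}{1+\alpha_k},\quad
\widetilde w_{k+1}=\widetilde\tau_{k+1}u_k+(1-\widetilde\tau_{k+1})\widetilde x_{k+1}.
\end{equation}
The anchor and the multipliers stay fixed until the weight of the anchor has dropped to $1/3$, and are then \emph{refreshed}. The anchor plays a role similar to that of the snapshot point in Katyusha \cite{AZ}.

\begin{algorithm}[H]
\caption{Anchored multiobjective primal-dual method for \eqref{eq:lcmop}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\xin\in\R^n$, $c\in\R^m$, parameters $L,\mu,\chi$, and an integer $\nu\ge0$.
\STATE Warm-up: obtain $\Xi_0$ by applying $\Lambda(\xin,\cdot)$ to the zero matrix $\nu$ times.
\STATE Set $\tau_0=1/2$ and $x_0=u_0=v_0=\argmin_x\{\ell(x;\xin,\Xi_0)+\frac{17L}2\nm{x-\xin}^2\}$.
\FOR{$k=0,1,\dots$}
\STATE Compute \eqref{eq:par}, \eqref{eq:v} and \eqref{eq:tilde}.
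\IF{$\widetilde\tau_{k+1}>1/3$}
\STATE $x_{k+1}=\widetilde x_{k+1}$, \ $u_{k+1}=u_k$, \ $\Xi_{k+1}=\Xi_k$, \ $\tau_{k+1}=\widetilde\tau_{k+1}$.
\ELSE
\STATE Refresh: $x_{k+1}=u_{k+1}=T(\widetilde w_{k+1})$, \ $\Xi_{k+1}=\Lambda(\widetilde w_{k+1},\Xi_k)$, \ $\tau_{k+1}=1/2$.
\ENDIF
\ENDFOR
\ENSURE When stopped after $k$ iterations, return $\widehat x_k=T^{\nu_k}(w_k)$, where\\
$w_k=\tau_ku_k+(1-\tau_k)x_k$ and $\nu_k=\nu+1+\lceil\log_8(1/\theta_k)\rceil$.
\end{algorithmic}
\end{algorithm}

Problem \eqref{eq:v} reduces to a quadratic program over the simplex. Let $h_j$ and $p_j$ be the value and gradient of $H_j(\cdot,\xi_{k,j})$ at $y_k$. Put $\eta=\gamma_k+\mu\alpha_k$ and $v^\circ=(\gamma_kv_k+\mu\alpha_ky_k)/\eta$. By minimax duality, $v_{k+1}=v^\circ-\frac{\alpha_k}\eta\sum_j\lambda_jp_j$, where $\lambda$ solves
\[
\min_{\lambda\in\Delta_m}\ \frac{\alpha_k^2}{2\eta}\Big\|\sum_j\lambda_jp_j\Big\|^2-\sum_j\lambda_j\big[(s_k+\alpha_k)h_j+\alpha_k\dual{p_j,v^\circ-v_k}\big].
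\]
Solving it requires no further products or oracle calls. The same holds for line 2.

\subsection{Discrete Lyapunov analysis}
We begin with the parameters.

\begin{lemma}\label{lem:par}
For all $k$ we have $\max\{\mu,4L\theta_k\}\le\gamma_k\le4L$, $\alpha_k\le1/3$, $\tau_k\in(1/3,1/2]$, $\widetilde\tau_{k+1}>1/4$, and
\begin{equation}\label{eq:theta}
\theta_k\le\min\left\{\frac{49}{(k+7)^2},\ \Big(1+\frac16\sqrt{\frac\mu L}\Big)^{-k}\right\}.
\end{equation}
The first $k$ iterations contain at most $\log_{3/2}(1/\theta_k)$ refreshes.
\end{lemma}
\begin{proof}
By induction, $\gamma_k=4L\theta_k+\mu(1-\theta_k)$. This gives the bounds on $\gamma_k$ and $\alpha_k$, and hence those on the weights. It also gives $\alpha_k\ge\frac16\sqrt{\mu/L}$ and $\alpha_k\ge\frac13\sqrt{\theta_k}$. The first of these inequalities yields the linear rate. The second yields
\[
\frac1{\sqrt{\theta_{k+1}}}-\frac1{\sqrt{\theta_k}}=\frac{\alpha_k}{(1+\sqrt{1+\alpha_k})\sqrt{\theta_k}}\ge\frac1{3(1+\sqrt{4/3})}\ge\frac17,
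\]
which completes the proof of \eqref{eq:theta}. Between refreshes, $\tau_k$ and $\theta_k$ are divided by the same factors. So before each refresh, $\theta_k$ shrinks by a factor of at least $3/2$, counted from the previous refresh or from the start.
\end{proof}

For $z\in\Omega$, define the Lyapunov function
\[
\mathcal E_k(z):=\tau_k\Phi(u_k,\Xi_k)+(1-\tau_k)H(x_k,\Xi_k)-\phi(z)+\frac{\gamma_k}2\nm{v_k-z}^2.
\]

\begin{theorem}\label{thm:lyap}
For all $z\in\Omega$ and $k\ge0$,
\begin{equation}\label{eq:contr}
(1+\alpha_k)\,\mathcal E_{k+1}(z)\le\mathcal E_k(z).
\end{equation}
Consequently,
\begin{equation}\label{eq:E}
\phi(\bar w_k)-\phi(z)+\frac52L\,d(w_k)^2+\frac{\gamma_k}2\nm{v_k-z}^2\le\mathcal E_k(z)\le\theta_k\mathcal E_0(z).
\end{equation}
\end{theorem}
\begin{proof}
Abbreviate $\alpha=\alpha_k$, $s=s_k$, $\ell=\ell(\cdot;y_k,\Xi_k)$, $H=H(\cdot,\Xi_k)$ and $\Phi=\Phi(\cdot,\Xi_k)$. The objective in \eqref{eq:v} is strongly convex with modulus $\gamma_k+\mu\alpha=(1+\alpha)\gamma_{k+1}$. Comparing its values at $v_{k+1}$ and $z$, and dropping a nonnegative term on the left, we get
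\begin{align*}
&(s+\alpha)\ell(\widetilde x_{k+1})+\frac{\gamma_k}2\nm{v_{k+1}-v_k}^2+(1+\alpha)\frac{\gamma_{k+1}}2\nm{v_{k+1}-z}^2\\
&\qquad\le s\,\ell(x_k)+\alpha\Big(\ell(z)+\frac\mu2\nm{z-y_k}^2\Big)+\frac{\gamma_k}2\nm{v_k-z}^2\\
&\qquad\le sH(x_k)+\alpha\phi(z)+\frac{\gamma_k}2\nm{v_k-z}^2.
\end{align*}
Here we used the convexity of $\ell$, then \eqref{eq:model} and $H(z)=\phi(z)$.

We have $\widetilde x_{k+1}-y_k=\alpha(v_{k+1}-v_k)/(s+\alpha)$, $s\ge1/2$ and $\gamma_k=36L\alpha^2$. Therefore
\[
(s+\alpha)\frac{17L}2\nm{\widetilde x_{k+1}-y_k}^2\le17L\alpha^2\nm{v_{k+1}-v_k}^2\le\frac{\gamma_k}2\nm{v_{k+1}-v_k}^2.
\]
The upper bound in \eqref{eq:model} now gives
\[
(s+\alpha)H(\widetilde x_{k+1})+(1+\alpha)\frac{\gamma_{k+1}}2\nm{v_{k+1}-z}^2\le sH(x_k)+\alpha\phi(z)+\frac{\gamma_k}2\nm{v_k-z}^2.
\]
Add $\tau_k\Phi(u_k)-(1+\alpha)\phi(z)$ to both sides. Since $\tau_k=(1+\alpha)\widetilde\tau_{k+1}$ and $s+\alpha=(1+\alpha)(1-\widetilde\tau_{k+1})$, we arrive at
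\begin{equation}\label{eq:mid}
\widetilde\tau_{k+1}\Phi(u_k)+(1-\widetilde\tau_{k+1})H(\widetilde x_{k+1})-\phi(z)+\frac{\gamma_{k+1}}2\nm{v_{k+1}-z}^2\le\frac{\mathcal E_k(z)}{1+\alpha}.
\end{equation}
If there is no refresh, the left side is $\mathcal E_{k+1}(z)$. If there is one, then $x_{k+1}=u_{k+1}$, and \eqref{eq:key2} applies because $\widetilde\tau_{k+1}>1/4$. It gives
\begin{align*}
\tfrac12\Phi(u_{k+1},\Xi_{k+1})+\tfrac12H(x_{k+1},\Xi_{k+1})&\le\Phi(u_{k+1},\Xi_{k+1})\\
&\le\widetilde\tau_{k+1}\Phi(u_k)+(1-\widetilde\tau_{k+1})H(\widetilde x_{k+1}),
\end{align*}
so $\mathcal E_{k+1}(z)$ is at most the left side of \eqref{eq:mid}. This proves \eqref{eq:contr}, and with it the second inequality in \eqref{eq:E}. The first one is \eqref{eq:key1}.
\end{proof}

\subsection{Convergence rate estimate}
Fix $x^*\in X^*$ with $\nm{\xin-x^*}\le R$, and set
\[
D:=\max\{R,\ 8^{-\nu}G/L\}.
\]

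\begin{lemma}\label{lem:init}
We have $\mathcal E_0(x^*)\le11LD^2$, and $\nm{\bar w_k-x^*}\le\frac52D$ for all $k$.
\end{lemma}
\begin{proof}
Let $\delta=\nm{x_0-x^*}$. Strong convexity of the problem in line 2 and \eqref{eq:model} give
\[
H(x_0,\Xi_0)+\frac{17L}2\delta^2\le\phi^*+\frac{17L}2D^2.
\]
By \eqref{eq:xi}, $\nm{P\nabla Q_j(\xin,\xi_{0,j})}\le8^{-\nu}G\le LD$ for every $j$. As $\nm{x_0-\xin}\le D+\delta$, it follows that
\[
\Phi(x_0,\Xi_0)-H(x_0,\Xi_0)\le\frac L2(2D+\delta)^2\le4LD^2+L\delta^2.
\]
Hence $\mathcal E_0(x^*)\le(\frac{17}2+2)LD^2+(-\frac{17}2+\frac12+2)L\delta^2\le11LD^2$.

From \eqref{eq:E}, $\phi(\bar w_k)\ge\phi^*$ and $\gamma_k\ge4L\theta_k$, we get $\nm{\bar v_k-x^*}^2\le\nm{v_k-x^*}^2\le\frac{11}2D^2$. By \eqref{eq:tilde}, $\widetilde w_{k+1}=(w_k+\alpha_kv_{k+1})/(1+\alpha_k)$. The point $w_{k+1}$ equals either $\widetilde w_{k+1}$ or $T(\widetilde w_{k+1})$, and these have the same projection onto $\Omega$. Therefore
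\begin{equation}\label{eq:avg}
\bar w_k=\theta_k\Big(\bar v_0+\sum_{i=1}^k\big(\theta_i^{-1}-\theta_{i-1}^{-1}\big)\bar v_i\Big).
\end{equation}
This is a convex combination of $\bar v_0,\dots,\bar v_k$, which proves the second claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $\xin\in\R^n$ and all integers $\nu,k\ge0$, the output of Algorithm \ref{alg} satisfies
\[
\nm{A\widehat x_k-b}\le d(\widehat x_k)\le D\theta_k,\qquad
\max\big\{|U(\widehat x_k)|,\ |\phi(\widehat x_k)-\phi^*|\big\}\le13LD^2\theta_k,
\]
where $\theta_k$ obeys \eqref{eq:theta}. Computing $\widehat x_k$ takes at most $2k+1$ oracle calls and
\[
\mathcal O\Big(\chi\big[1+k+m\nu+m\ln(1/\theta_k)\big]\Big)
\]
products, with an absolute implied constant.
\end{theorem}
\begin{proof}
By \eqref{eq:E} and Lemmas \ref{lem:U} and \ref{lem:init},
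\begin{equation}\label{eq:wbar}
0\le U(\bar w_k)\le\phi(\bar w_k)-\phi^*\le11LD^2\theta_k,\qquad d(w_k)^2\le\tfrac{22}5D^2.
\end{equation}
By \eqref{eq:T}, the projection of $\widehat x_k$ onto $\Omega$ is $\bar w_k$, and
\[
\delta:=d(\widehat x_k)\le8^{-\nu-1}\theta_k\,d(w_k)\le\tfrac13\,8^{-\nu}D\theta_k.
\]
Lemma \ref{lem:init} gives $\nm{\bar w_k-\xin}\le\frac72D$, so $\nm{\nabla f_j(\bar w_k)}\le G+\frac72LD$. Thus, for every $j$,
\[
|f_j(\widehat x_k)-f_j(\bar w_k)|\le\Big(G+\frac72LD\Big)\delta+\frac L2\delta^2\le\Big(\frac13+\frac76+\frac1{18}\Big)LD^2\theta_k\le2LD^2\theta_k.
\]
The error bounds follow from this, \eqref{eq:wbar} and Lemma \ref{lem:U}.

Lines 1 and 2 take one oracle call and $m\nu+1$ sweeps. Each iteration takes one oracle call and one sweep. Each refresh adds one oracle call and $m+1$ sweeps, and the output takes $\nu_k$ sweeps. By Lemma \ref{lem:par} there are at most $\min\{k,\log_{3/2}(1/\theta_k)\}$ refreshes, which gives the stated costs.
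\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\epsilon\le1/2$, and put
\[
K(\epsilon):=\min\big\{\epsilon^{-1/2},\ \sqrt{L/\mu}\,\ln(1/\epsilon)\big\},\qquad
\nu=\big\lceil\log_8\max\{1,G/(LR)\}\big\rceil,
\]
with $K(\epsilon)=\epsilon^{-1/2}$ if $\mu=0$. Then Algorithm \ref{alg} finds an $\epsilon$-solution with $\mathcal O(K(\epsilon))$ oracle calls and $\mathcal O\big(\chi[K(\epsilon)+m\ln(1/\epsilon)+m\nu]\big)$ products.
\end{corollary}
\begin{proof}
Here $D=R$. Stop at the first $k$ with $13\theta_k\le\epsilon$. Then $k=\mathcal O(K(\epsilon))$ by \eqref{eq:theta}, and $\theta_k\ge\frac34\theta_{k-1}>3\epsilon/52$. Now apply Theorem \ref{thm:main}.
\end{proof}

The outputs also converge. For $\mu=0$ we use the comparison of two cluster points that Jang and Ryu \cite{JR} and Bo\c t et al.\ \cite{BFN} applied to Nesterov's method; see also \cite{CSR}.

\begin{theorem}\label{thm:point}
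The sequence $\{\widehat x_k\}$ converges to a weakly Pareto optimal point $x_\infty\in X^*$. If $\mu>0$, then $\nm{\widehat x_k-x_\infty}\le6D\sqrt{L\theta_k/\mu}$.
\end{theorem}
\begin{proof}
Recall that $\nm{\widehat x_k-\bar w_k}\le D\theta_k$. If $\mu>0$, strong convexity of $\phi$ on $\Omega$ and \eqref{eq:wbar} give $\frac\mu2\nm{\bar w_k-x^*}^2\le11LD^2\theta_k$. The claim follows because $\sqrt{22}+1<6$.

Let $\mu=0$, so that $\gamma_k=4L\theta_k$. The sequence $\{\bar w_k\}$ is bounded, and by \eqref{eq:wbar} its cluster points lie in $X^*$. Let $z,z'$ be two of them. By Theorem \ref{thm:lyap}, the sequences $\mathcal E_k(z)/\theta_k$ and $\mathcal E_k(z')/\theta_k$ are nonnegative and nonincreasing. Their difference
\[
2L\big(\nm{v_k-z}^2-\nm{v_k-z'}^2\big)
\]
therefore converges. Since $z-z'\in\ker A$, so does $\dual{\bar v_k,z-z'}=\dual{v_k,z-z'}$. By \eqref{eq:avg}, $\theta_k\to0$ and the Toeplitz lemma, $\dual{\bar w_k,z-z'}$ converges too. Passing to the two subsequences gives $\dual{z,z-z'}=\dual{z',z-z'}$, that is, $z=z'$.
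\end{proof}

\begin{remark}\label{rem:chi}
If $\chi$ is unknown, start from any guess that is at least $2$ and raise it immediately after refreshes, without bound but as slowly as desired. The proof of \eqref{eq:key2} uses only the upper bound in \eqref{eq:pi} at $u^+$, so the penalty there may be built from any valid guess. Hence \eqref{eq:contr} holds once the guess has become valid. The proofs above then give errors $\mathcal O(\theta_k)$, with different constants. The cost of a sweep grows with the guess.
\end{remark}

\section{Lower Complexity Bounds}
\label{sec:lower}
\subsection{Oracle model}
We normalize $L=R=1$. Let $\mathcal P(m,\mu,\chi)$ be the class of problems, in all dimensions, that satisfy Assumptions \ref{as:1} and \ref{as:2} with
\[
b=0,\qquad\xin=0,\qquad c=F(0),\qquad{\rm dist}(0,X^*)\le1,\qquad G\le1.
\]
A deterministic method knows these parameters and the dimensions. It accesses $F$ through oracle calls and $A$ through products. Its queries and its output may depend arbitrarily on earlier answers, so no linear span condition is imposed.

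We say that a method has \emph{cost $(N_F,N_A)$ at accuracy $\epsilon$} if, on every problem in the class, it uses at most $N_F$ oracle calls and $N_A$ products and returns a point $x$ with
\begin{equation}\label{eq:task}
d(x)\le\epsilon,\qquad U(x)\le\epsilon,\qquad F(x)\le F(0)+\epsilon\mathbf 1.
\end{equation}
This only asks for an approximate weakly Pareto point that is, up to $\epsilon$, no worse than the start. Since $\phi^*\le0$, every $\epsilon$-solution satisfies \eqref{eq:task}.

\subsection{Identical objectives}
The first bound is essentially known from the case $m=1$ \cite{Obzherin,Salim,Scaman}. We prove the version needed for \eqref{eq:task}, using a chain in the style of \cite{Scaman} and the resisting rotation of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{lem:lower-1}
Let $\chi\ge3$, $h=\lfloor\chi/3\rfloor$, and $\eta\in(0,1/2]$ with $\eta\ge\mu$. Every deterministic method with cost $(N_F,N_A)$ at accuracy $\epsilon$ satisfies
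\[
\min\{N_F,\ N_A/h\}\ge\frac1{7\sqrt\eta}\ln\frac\eta{12\epsilon}-2.
\]
\end{lemma}
\begin{proof}
Put $k=1+\min\{N_F,\lfloor N_A/h\rfloor\}$. Let $\rho\in(0,1)$ solve $(1-\eta)(1-\rho)^2=6\eta\rho$, and choose $J>k$ with $\rho^{2(J-k)}\le1/2$. Divide the coordinates of $\R^{3hJ}$ into $J$ consecutive blocks of length $3h$. Let $a_i^-$ and $a_i^+$ be the indicator vectors of the first and last $h$ coordinates of block $i$, scaled to unit length.

Define a square matrix $A_0$ by $(A_0x)_s=(x_s-x_{s+1})/2$ if $3h\nmid s$, and $(A_0x)_s=0$ otherwise. Its nonzero singular values are $\sin(\pi i/(6h))$ for $1\le i<3h$, and they lie in $[1/(3h),1]\subset[1/\chi,1]$. With $t_0=\sqrt{1-\rho^2}$, set
\[
g(x)=\frac{1-\eta}4\Big[\Big(\dual{a_1^-,x}-\frac{t_0}{\sqrt3}\Big)^2+\sum_{i=1}^{J-1}\dual{a_i^+-a_{i+1}^-,x}^2+(1-\rho)\dual{a_J^+,x}^2\Big].
\]
The squares involve disjoint sets of coordinates. Hence $g$ is convex and $(1-\eta)$-smooth, and $\nm{\nabla g(0)}\le1$. A vector in $\ker A_0$ takes a constant value $t_i/\sqrt{3h}$ on block $i$. For such a vector,
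\[
g(x)+\frac\eta2\nm x^2=\frac{1-\eta}{12}\Big[\sum_{i=0}^{J-1}(t_i-t_{i+1})^2+(1-\rho)t_J^2\Big]+\frac\eta2\sum_{i=1}^Jt_i^2.
\]
Differentiation shows that the minimizer $z^*$ has $t_i=t_0\rho^i$. Thus $\nm{z^*}\le1$ and $\sum_{i>k}t_i^2\ge\rho^{2k+2}/2$.

Let $E_s$ be the span of the first $s$ coordinate vectors. Start a counter at $s=h$. A product raises $s$ by one unless $3h\mid s$. An oracle call raises $s$ to $3hi+h$ if $|s-3hi|<h$ for some $i\ge1$, and leaves it unchanged otherwise. With these rules, $A_0$, $A_0^\top$ and $\nabla g$ map $E_s$ into $E_{s'}$, where $s'$ is the updated counter. To pass $3hk$, the counter needs at least $k$ oracle calls to cross the block boundaries, and at least $hk$ products to cross the middle thirds of the blocks. By the choice of $k$, it never passes $3hk$.

Now take $n=r=3hJ+N_F+N_A+1$ and
\[
A=VA_0V^\top,\qquad f_1(x)=\dots=f_m(x)=g(V^\top x)+\frac\eta2\nm x^2,
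\]
where $V\in\R^{n\times3hJ}$ has orthonormal columns. Column $s$ is chosen when the counter first reaches or passes $s$, orthogonal to all queries made so far. The remaining columns are chosen at the end, orthogonal to all queries and to the output $x$. Each answer then depends only on columns already chosen, so the construction is consistent.

The resulting problem lies in $\mathcal P(m,\mu,\chi)$ and has the solution $x^*=Vz^*$, while $V^\top x\in E_{3hk}$. The gradient $\nabla f_1(x^*)$ is orthogonal to $\ker A$ and has norm at most $2$. So \eqref{eq:task} implies
\[
\epsilon\ge U(x)=f_1(x)-f_1(x^*)\ge-2d(x)+\frac\eta2\nm{x-x^*}^2\ge-2\epsilon+\frac\eta4\rho^{2k+2}.
\]
Since $\ln(1/\rho)\le(1-\rho)/\sqrt\rho\le\sqrt{12\eta}$, we conclude that $7(k+1)\sqrt\eta\ge\ln(\eta/(12\epsilon))$.
\end{proof}

\subsection{Conflicting objectives}
We next show that the cost of maintaining $m$ multipliers cannot be avoided, although only one point is requested.

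\begin{theorem}\label{thm:lower-m}
Let $m\ge4$, $\chi\ge3$, $0\le\mu\le1$ and $0<\epsilon<(24m^4\chi)^{-4}$. Every deterministic method with cost $(N_F,N_A)$ at accuracy $\epsilon$ satisfies
\[
N_A>\Big\lfloor\frac m4\Big\rfloor\Big\lfloor\frac{\chi-1}{32}\ln\frac1\epsilon\Big\rfloor.
\]
This holds even if the objectives are known in advance and all have Hessian $I$.
\end{theorem}
\begin{proof}
Put
\[
J=\Big\lfloor\frac m4\Big\rfloor,\qquad h=\Big\lfloor\frac{\chi-1}{32}\ln\frac1\epsilon\Big\rfloor\ge1,\qquad n_0=2J+1\le m,\qquad\beta=\frac{\chi-1}{\chi+1}.
\]
Suppose that $N_A\le Jh$. By adding idle products, we may assume that the method makes exactly $Jh$ of them. We construct two matrices that give the same answers and admit no common valid output.

\medskip\noindent{\it Step 1: the objectives.}
Let $n=r=n_0+2Jh$, and let $\mathcal H_0\subset\R^n$ be spanned by the coordinate vectors $e_0,\dots,e_{2J}$. Take
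\[
f_j(x)=\frac12\nm x^2-\dual{a_j,x},
\]
where the $a_j$ run through the $4J$ vectors $\frac12(e_0/n_0\pm e_i)$, $1\le i\le2J$, with repetitions if $m>4J$. Then $F(0)=0$ and $\nm{a_j}\le1$. The convex hull of the $a_j$ consists of the vectors
\begin{equation}\label{eq:hull}
\frac{e_0+u}{2n_0},\qquad u\in\spn\{e_1,\dots,e_{2J}\},\quad\nm u_1\le n_0.
\end{equation}
Taking $u=0$ shows that $\phi(x)\le0$ implies $\nm x\le1$. Hence every matrix with nonzero singular values in $[1/\chi,1]$ gives a problem in $\mathcal P(m,\mu,\chi)$.

\medskip\noindent{\it Step 2: the answers.}
After $t$ products we maintain subspaces $\mathcal C\subset\mathcal G_t\subset\mathcal H_t$, with $\dim\mathcal G_t=n_0$ and $\dim\mathcal C\le J$. Initially $\mathcal G_0=\mathcal H_0$ and $\mathcal C=\{0\}$. The space $\mathcal C$ is enlarged in Step 3. Let $\mathcal F$ denote the orthogonal complement of the current $\mathcal C$ in the current $\mathcal G_t$; it is never zero.

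When the method submits a vector $\zeta_t$ for the $t$-th product, choose unit vectors $q_t,p_t,y_t$ such that
\begin{itemize}
\item $q_t\in\mathcal F$, and the projection of $\zeta_t$ onto $\mathcal F$ is a multiple of $q_t$;
\item $p_t$ is orthogonal to $\mathcal H_{t-1}$ and to $\zeta_1,\dots,\zeta_t$;
\item $y_t$ is orthogonal to $y_1,\dots,y_{t-1}$ and to $\zeta_1,\dots,\zeta_t$.
\end{itemize}
Set
\[
\mathcal H_t=\mathcal H_{t-1}\oplus\R p_t,\quad
\mathcal G_t=(\mathcal G_{t-1}\cap q_t^\perp)\oplus\R p_t,\quad
A_t=\frac1{1+\beta}\sum_{i=1}^ty_i(q_i-\beta p_i)^\top,
\]
and answer $A_t\zeta_t$ or $A_t^\top\zeta_t$, as requested. By induction, $\mathcal F$ is orthogonal to all submitted vectors, the $q_i$ are orthonormal, and
\begin{equation}\label{eq:decomp}
\mathcal H_t=\mathcal G_t\oplus\spn\{q_1,\dots,q_t\}
\end{equation}
is an orthogonal decomposition. Enlarging $\mathcal C$ preserves these properties.

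Let $B_t:\mathcal G_{t-1}\to\mathcal G_t$ be the linear map that fixes $\mathcal G_{t-1}\cap q_t^\perp$ pointwise and sends $q_t$ to $p_t/\beta$. Its singular values are $1,\dots,1,\beta^{-1}$, and it fixes the current $\mathcal C$ pointwise. Put $\Psi_t=B_t\cdots B_1$. The $t$-th equation defining $\ker A_t$ is $\dual{p_t,z}=\dual{q_t,z}/\beta$, and $q_t\in\mathcal G_{t-1}\subset\mathcal H_{t-1}$. Induction therefore gives:
\begin{quote}
$(*)$ For each $u\in\mathcal H_0$, exactly one $z\in\mathcal H_t\cap\ker A_t$ has $\mathcal H_0$-component $u$. The $\mathcal G_t$-component of this $z$ is $\Psi_tu$.
\end{quote}

\medskip\noindent{\it Step 3: enlarging $\mathcal C$.}
Let $w_0=e_0$. Immediately after product $t=ih$, for $1\le i\le J$, we proceed as follows. The singular values of $\Psi_t$ are at least $1$ and their product is $\beta^{-ih}$, so at most $i$ of them exceed $\beta^{-h}$. As $n_0-i>i$, there is a unit vector $w_i\in\mathcal H_0$ with
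\[
w_i\perp w_0,\dots,w_{i-1},\qquad\nm{\Psi_{ih}w_i}\le\beta^{-h}.
\]
We add $\Psi_{ih}(w_{i-1}-w_i)$ to $\mathcal C$. This vector has norm at most $2\beta^{-2h}$, because $\nm{\Psi_{ih}w_{i-1}}\le\beta^{-h}\nm{\Psi_{(i-1)h}w_{i-1}}\le\beta^{-2h}$. All later maps $B_t$ fix it.

Write $\Psi=\Psi_{Jh}$. Since $e_0=\sum_{i=1}^J(w_{i-1}-w_i)+w_J$, at the end we have
\begin{equation}\label{eq:final}
\mathcal C=\Psi\big(\spn\{w_{i-1}-w_i:1\le i\le J\}\big),\qquad\nm{\Psi e_0}\le n_0\beta^{-2h}.
\end{equation}

\medskip\noindent{\it Step 4: two matrices.}
Let $\{q_i'\}$ be an orthonormal basis of the final $\mathcal F$. Choose equally many orthonormal vectors $y_i'$, orthogonal to all $y_t$ and $\zeta_t$. Define
\[
A=A_{Jh},\qquad A'=A+\frac1{1+\beta}\sum_iy_i'(q_i')^\top.
\]
The vector $\zeta_t$ is orthogonal to $q_i,p_i,y_i$ for $i>t$, and to all $q_i',y_i'$. So both matrices agree with every answer, and the method returns the same point $x$ for both.

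The vectors $q_t,q_i'$ together are orthonormal, and so are the $p_t$. By the triangle inequality,
\[
\frac{1-\beta}{1+\beta}\nm y\le\nm{A^\top y}\le\nm y\qquad\text{for }y\in\spn\{y_t\},
\]
and $A^\top$ vanishes on the orthogonal complement. The same holds for $A'$ with $\spn\{y_t,y_i'\}$. As $(1-\beta)/(1+\beta)=1/\chi$, both problems lie in the class. Thus $x$ satisfies \eqref{eq:task} for both.

\medskip\noindent{\it Step 5: the contradiction.}
Let $z\in\ker A'$ have $\mathcal H_0$-component $u$. Its $\mathcal H_{Jh}$-component lies in $\ker A$ and is orthogonal to $\mathcal F$, so $\Psi u\in\mathcal C$ by $(*)$. Since $\Psi$ is injective, \eqref{eq:final} shows that $u$ is a combination of the differences $w_{i-1}-w_i$. Consequently
\[
a^*:=\frac{w_0+\dots+w_J}{2n_0}
\]
is orthogonal to $\ker A'$. It has the form \eqref{eq:hull}, because $\nm{w_1+\dots+w_J}_1\le\sqrt{2J}\sqrt J\le n_0$. Condition \eqref{eq:task} for $A'$ now yields
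\[
\tfrac12\nm x^2\le\max_jf_j(x)+\dual{a^*,x}\le2\epsilon.
\]
In particular, $f_j(x)\ge-\nm x\ge-2\sqrt\epsilon$ for all $j$.

On the other hand, $(*)$ provides $z\in\mathcal H_{Jh}\cap\ker A$ with $\mathcal H_0$-component $e_0$. By \eqref{eq:decomp},
\[
\nm z^2=\nm{\Psi e_0}^2+\sum_t\dual{q_t,z}^2=\nm{\Psi e_0}^2+\beta^2\sum_t\dual{p_t,z}^2\le\nm{\Psi e_0}^2+\beta^2\nm z^2.
\]
We have $1-\beta^2\ge1/\chi$ and $\beta^{-4h}\le e^{8h/(\chi-1)}\le\epsilon^{-1/4}$. So \eqref{eq:final} gives $\nm z^2\le\chi n_0^2\epsilon^{-1/4}$. At the point $z/(2n_0\nm z^2)\in\ker A$, every objective equals $-1/(8n_0^2\nm z^2)$. Condition \eqref{eq:task} for $A$ therefore implies
\[
\epsilon\ge U(x)\ge\frac{\epsilon^{1/4}}{8m^4\chi}-2\sqrt\epsilon.
\]
Hence $\epsilon^{1/4}\ge1/(24m^4\chi)$, contrary to the assumption on $\epsilon$.
\end{proof}

\begin{corollary}\label{cor:tight}
There are absolute constants $\epsilon_0,\kappa_0>0$ with the following property. Let $m\ge1$, $\chi\ge3$, $0\le\mu\le1/2$ and $0<\epsilon\le\epsilon_0(m^4\chi)^{-4}$. If $\mu>0$, assume also that $\epsilon\le\epsilon_0\mu^2$. Then every deterministic method with cost $(N_F,N_A)$ at accuracy $\epsilon$ on $\mathcal P(m,\mu,\chi)$ satisfies
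\[
N_F\ge\kappa_0K(\epsilon),\qquad N_A\ge\kappa_0\,\chi\big(K(\epsilon)+m\ln(1/\epsilon)\big).
\]
Algorithm \ref{alg} attains both bounds simultaneously, up to absolute constants.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:lower-1} with $\eta=36\epsilon$ if $\mu=0$, and with $\eta=\mu$ otherwise. For small $\epsilon_0$, its right side is at least $\frac{\ln3}{42}\epsilon^{-1/2}-2$ in the first case and $\frac1{14}\mu^{-1/2}\ln(1/\epsilon)-2$ in the second. So $N_F$ and $N_A/\chi$ are at least a constant multiple of $K(\epsilon)$.

For $m\ge4$, Theorem \ref{thm:lower-m} shows that $N_A/\chi$ is also at least a constant multiple of $m\ln(1/\epsilon)$. For $m\le3$ this follows from $K(\epsilon)\ge\ln(1/\epsilon)$. The upper bounds are those of Corollary \ref{cor:upper}, with $\nu=0$.
\end{proof}

\section{Conclusion}
\label{sec:con}
We have improved the rates of \cite{LSY} for \eqref{eq:lcmop} to $\mathcal O(1/k^2)$ in the convex case and to an accelerated linear rate in the strongly convex case. The new method needs no bounded level sets and converges to a weakly Pareto point selected by a reference vector. Compared with a single smooth objective, controlling all $m$ objectives adds a term of order $m\chi\ln(1/\epsilon)$ to the number of products and leaves the order of the oracle complexity unchanged.

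Several questions remain. The lower bounds concern deterministic methods, high dimension and small $\epsilon$. We do not claim optimality when $m$ is large compared with $1/\epsilon$, nor for the warm-up cost when $G>LR$. The constants have not been optimized, and the method has not been tested numerically. Finally, Theorem \ref{thm:point} concerns the new method; it does not settle convergence of the flow or of the AMPD-QP iterates in \cite{LSY}.

\end{document}
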